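\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{depth}
\newcommand{\bb}{\bar\beta}
\newcommand{\Tmax}{T^{\max}}
\newcommand{\Tav}{T^{\mathrm{av}}}

\title{\LARGE \bf The optimal spacing time of memoryless Lipschitz circumnavigation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that monitor an algal bloom should spread evenly along its boundary. In the protocol of Fonseca, Wei, Johansson and Johansen, the angular velocity of a robot equals its angle to the robot in front, and $n$ robots need time of order at least $n^2$ to spread out. We determine how far this can be improved when the angular velocity may be any order-preserving Lipschitz function of that angle, common to all robots and with bounded gain. Let $\eta\le1/4$ be the relative tolerance on the spacing and let $\Lambda=\log\min\{N,1/\eta\}$. We prove that every such law needs time $\Omega(N\Lambda^2)$ for some team size between $N$ and $2N$, and $\Omega(N\Lambda^{3/2})$ on average over these sizes. For $\eta\ge e^{-\sqrt N}$ both bounds are attained, up to constants, by one explicit law that does not depend on the team size. The results are for continuous time and a common estimate of the target.
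\end{abstract}

\section{INTRODUCTION}

A team of surface robots observes all sides of an algal bloom only once it has spread around it. In \cite{source} the robots fit a circle to the bloom and travel around it, each with angular velocity equal to its angle to the robot in front. The same rule appears in \cite{companion}. It needs no clock, no memory and no knowledge of the number $n$ of robots, so it keeps working when a robot is lost. It is proved in \cite{source} that the spacing becomes uniform asymptotically. The transient, however, can last for a number of laps proportional to $n$. It is natural to ask how much of this delay a better function of the same angle can remove.

In \cite{marshall} the equilibria and local stability of cyclic pursuit are studied, and in \cite{flocchini} it is determined when sensors can deploy evenly on a ring. In \cite{bullo} convergence times that are quadratic in $n$, up to logarithms, are obtained for a pursuit law on a circle. These are bounds for a particular law. The closest bound that we know for a whole class of nonlinear laws is in \cite{OT}, where memoryless averaging on a line graph is shown to need order $n^2\log(1/\varepsilon)$ rounds. However, that proof linearises at an equilibrium and requires differentiable updates, and the nonsmooth case is left open there. Linearisation says nothing about a law with corners at its equilibria. In \cite{olshevsky} averaging is achieved in linear time, but the agents keep extra variables and know $n$ up to a constant factor. For large $n$ our model is close to a scalar conservation law. In \cite{panov} and \cite{junca} periodic solutions of such equations are shown to decay under nonlinearity conditions on the flux. We need the opposite kind of statement, a limit on the decay that holds for every flux.

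Our main result is a lower bound for all order-preserving Lipschitz laws, with no smoothness or monotonicity assumption. With bounded gain and tolerance $1/N$, it shows that order $N\log^2N$ time is needed for some team size in $[N,2N]$, and order $N\log^{3/2}N$ on average. Information can travel around the ring in time $O(N)$, so the obstruction is not propagation. It is that a Lipschitz function cannot be strongly nonlinear at every scale around every possible equilibrium. We then construct a law which shows that both exponents are exact.

Several tools are borrowed. The lower bound uses front tracking \cite{dafermos}, the comparison argument of \cite{CL}, the search for almost maximal slopes of \cite{preiss}, and a square-sum estimate of the type in \cite{dorronsoro}. The matching law is a weighted Takagi function \cite{takagi}. Its analysis uses an interaction functional in the spirit of \cite{glimm}, and its basic step resembles density classification by a traffic rule \cite{fuks}. We prove the versions that we need.

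\subsection{Notations}

We write $|J|$ and $J^\circ$ for the length and the interior of an interval $J$, and $v^\pm=\max\{\pm v,0\}$. The \emph{middle half} of $J$ is the closed interval with the same centre and half the length. The chord of a function over $J$ is the affine function that agrees with it at the ends of $J$. The letters $c$ and $C$ denote positive absolute constants, and
\[
E=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]

\subsection{Problem Definition}

We keep the estimator and the radial controller of \cite{source} and let the designer choose how the angular velocity depends on the angle to the next robot. The aim is to reach nearly equal spacing as early as possible, from every initial configuration and without knowing the exact team size.

\subsection{Outline}

Section \ref{s:problem} defines the class of laws and their spacing time. Section \ref{s:main} proves the lower bound and then constructs a law that attains it. Section \ref{s:ex} gives two examples, and Section \ref{s:concl} lists what remains open.

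\section{PROBLEM STATEMENT}\label{s:problem}

There are $n\ge2$ robots with kinematics $\dot{\mathbf p}_i=\mathbf u_i$. As in \cite{source}, they share an estimated circle $(\hat{\mathbf c},\hat r)$ with $\hat r>0$. We assume that this estimate is differentiable, that its derivative is available, and that the robots start on or outside the estimated circle.

Let $(\hat D_i,\theta_i)$ be the polar coordinates of robot $i$ about $\hat{\mathbf c}$, numbered counterclockwise with $\theta_{i+n}=\theta_i+2\pi$. Let $\psi_i=(\hat{\mathbf c}-\mathbf p_i)/\hat D_i$ be its bearing and $\beta_i=\theta_{i+1}-\theta_i$ its \emph{gap}. We consider the controllers
\begin{equation}\label{control}
\mathbf u_i=\dot{\hat{\mathbf c}}+(\hat D_i-\hat r-\dot{\hat r})\psi_i+f(\beta_i)\hat D_iE\psi_i .
\end{equation}
The choice $f(\beta)=\beta$ is the protocol of \cite{source}. For any $f$, the error $\hat D_i-\hat r$ decays like $e^{-t}$, so $\hat D_i$ stays positive, and
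\begin{equation}\label{gaps}
\dot\theta_i=f(\beta_i),\qquad \dot\beta_i=f(\beta_{i+1})-f(\beta_i).
\end{equation}

\begin{definition}[Admissible law]
A function $f:[0,2\pi]\to[0,\infty)$ is admissible with gain $L>0$ if it is $L$-Lipschitz and $f(0)=0$.
\end{definition}

Under such a law the gaps remain nonnegative and sum to $2\pi$. Conversely, a Lipschitz law that keeps the gaps nonnegative for all $n$ satisfies $f\ge f(0)$, as one sees from a zero gap followed by a gap $\beta$. Subtracting $f(0)$ does not affect the gaps, so the definition covers all order-preserving Lipschitz laws. The gain must be bounded, because multiplying $f$ by a constant only rescales time.

\begin{definition}[Spacing time]
Let $\bb=2\pi/n$. The spacing time $T_f(n,\eta)\in[0,\infty]$ is the least $T$ such that, for all nonnegative initial gaps with sum $2\pi$,
\[
|\beta_i(t)-\bb|\le\eta\bb\qquad\text{for all $i$ and all $t\ge T$}.
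\]
We write $\Tmax_f(N,\eta)$ and $\Tav_f(N,\eta)$ for the maximum and the mean of $T_f(n,\eta)$ over the integers $n\in[N,2N]$.
\end{definition}

Throughout, $N\ge2$ is an integer and
\[
\Lambda=\log\min\{N,1/\eta\}.
\]

\textbf{Problem 1.} Find the orders of the smallest values of $\Tmax_f(N,\eta)$ and $\Tav_f(N,\eta)$ over admissible laws with a given gain.

\section{MAIN RESULTS}\label{s:main}

We begin with the lower bound. The law in it may be designed with knowledge of $N$ and $\eta$.

\begin{theorem}\label{lower}
For every admissible law $f$ with gain $L$, every $N\ge2$ and every $0<\eta\le1/4$,
\begin{equation}\label{lb}
\Tmax_f(N,\eta)\ge\frac{cN\Lambda^2}{L},\quad
\Tav_f(N,\eta)\ge\frac{cN\Lambda^{3/2}}{L}.
\end{equation}
\end{theorem}

\begin{proof}
We rescale time so that $L=1$ and proceed in six parts. Part 1 shows that a law with finite spacing times is almost increasing. Part 2 solves a continuum model explicitly, and Part 3 compares it with the robots. Part 4 shows that spacing is slow when the equilibrium lies in a suitable nested family of intervals. Parts 5 and 6 find such families for the maximum and for the mean.

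\medskip\noindent
1) \emph{Reduction to an almost increasing law.}
Let $d_i$ be the cyclic distance from $i$ to $0$, and start with $\beta_0=2\pi$. The sum $\sum_id_i\beta_i$ starts at zero and grows at rate at most $\sum_if(\beta_i)\le2\pi$. It must reach $\frac34\bb\lfloor n^2/4\rfloor$, so $T_f(n,\eta)\ge n/7$. This proves \eqref{lb} for bounded $\Lambda$.

From now on $\Lambda$ exceeds a large absolute constant. Increasing $\eta$ cannot increase $T_f$, so we may assume
\[
\eta=e^{-\Lambda}\ge1/N .
\]
We may also assume that $T_f(n,\eta)$ is finite for every $n\in[N,2N]$.

For such an $n$, consider one gap equal to $\beta$ and $n-1$ gaps equal to
\[
\beta^*=\bb-\frac{\beta-\bb}{n-1}.
\]
This is an equilibrium if $f(\beta)=f(\beta^*)$, which is therefore impossible when $|\beta-\bb|>\eta\bb$. The difference $f(\beta)-f(\beta^*)$ is nonnegative at $\beta=2\pi$ and nonpositive at $\beta=0$. By continuity,
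\begin{equation}\label{sign}
\begin{aligned}
f(\beta)&>f(\beta^*)&&\text{if }\beta>(1+\eta)\bb,\\
f(\beta)&<f(\beta^*)&&\text{if }\beta<(1-\eta)\bb.
\end{aligned}
\end{equation}

Let $\beta^\circ$ maximise $f$ on $[0,2\pi/(N-1)]$. The second line of \eqref{sign}, with $n=N$, gives $\beta^\circ\ge3\pi/(2N)$. The box $[0,\beta^\circ]^n$ is invariant under \eqref{gaps}. Hence gaps that start in
\[
\mathcal W=[\pi/N,\,3\pi/(2N)]
\]
remain in $[0,4\pi/N]$, for any team size.

Next let $p\in\mathcal W$ and $\beta\in[0,4\pi/N]$. Choose $n\in[N,2N]$ with $|\bb-p|\le2\pi/N^2$, so that $|\beta^*-p|\le10\pi/N^2$. If $\beta\ge p$, then either the first line of \eqref{sign} applies or $\beta-p\le4\pi\eta/N$. In both cases $f(\beta)\ge f(p)-10\pi\eta/N$. In the same way, $\beta\le p$ implies $f(\beta)\le f(p)+10\pi\eta/N$.

We now normalise $\mathcal W$ to $[0,1]$ by setting
\[
X_i=\frac{2N}{\pi}\theta_i-2i,\qquad z_i=X_{i+1}-X_i .
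\]
Then $\dot X_i=\phi_0(z_i)$, where $\phi_0(z)=\frac{2N}\pi f\big(\frac{\pi(z+2)}{2N}\big)$ is $1$-Lipschitz. The mean of the $z_i$ is
\[
m_n=4N/n-2.
\]
Consecutive values of $m_n$ differ by at most $4/N$. Thus an interval $J\subset[0,1]$ with $|J|\ge8/N$ has at least $N|J|/8$ of them in its interior.

Let $\phi$ be the piecewise linear interpolant of $\phi_0$ on $[0,1]$ at the multiples of $1/N$. It is $1$-Lipschitz and within $\eta$ of $\phi_0$. Along any solution that starts with all $z_i\in[0,1]$, we have shown that for $p\in[0,1]$ and $\varepsilon\ge0$,
\begin{equation}\label{almost}
\begin{aligned}
z_i\le p+\varepsilon&\ \Rightarrow\ \dot X_i\le\phi(p)+\varepsilon+21\eta,\\
z_i\ge p-\varepsilon&\ \Rightarrow\ \dot X_i\ge\phi(p)-\varepsilon-21\eta.
\end{aligned}
\end{equation}

\medskip\noindent
2) \emph{An explicit continuum solution.}
For a closed interval $I\subset[0,1]$, let $\phi^I$ and $\phi_I$ be the least concave majorant and the greatest convex minorant of $\phi$ on $I$. Put $G_I=\phi^I-\phi_I$ on $I$ and $G_I=0$ elsewhere. This function is nonnegative, is concave on $I$, vanishes at the ends of $I$, and increases with $I$. For $|I|>0$ define
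\[
\gamma(I)=\frac{\max G_I}{|I|},\qquad \mu_I=-G_I''\ \text{ on }I^\circ .
\]
Here $\mu_I$ is a nonnegative atomic measure. Concavity bounds $|G_I'|$ by $4\gamma(I)$ at the ends of the middle half, so
\begin{equation}\label{mass}
\mu_I(\text{middle half of }I)\le8\gamma(I).
\end{equation}

Let $J\subset I$. At a corner of $\phi^I$ or $\phi_I$ the envelope touches $\phi$, and every line that supports $\phi$ there on $I$ also supports it on $J$. So a corner in $J^\circ$ remains a corner of the corresponding envelope on $J$, with at least as large a jump in slope. Consequently
\begin{equation}\label{mono}
\begin{gathered}
\mu_I\le\mu_J\ \text{ on }J^\circ,\\
G_I-(\text{chord of $G_I$ over }J)\le G_J\ \text{ on }J.
\end{gathered}
\end{equation}
The second statement holds because the first makes $G_J-G_I$ concave on $J$.

Fix $m\in(0,1)$. To each level $\lambda\in(0,1)$ off the grid we attach an arc $(x_-,x_+)$ of $\mathbb R/\mathbb Z$, of width $w=x_+-x_-$. At time $\tau=0$ every arc is $(0,m)$, and the interval of active levels is $I(0)=[0,1]$. For $\lambda\in I=I(\tau)$ let
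\[
\partial_\tau x_-=-(\phi^I)'(\lambda),\qquad
\partial_\tau x_+=-(\phi_I)'(\lambda),
\]
so that $\partial_\tau w=G_I'(\lambda)$. All these quantities are constant on grid cells. When $w$ reaches $0$ or $1$ on a cell, we remove the cell from $I$ and freeze its arc.

On $I$ the function $x_-$ is nondecreasing in $\lambda$ and $x_+$ is nonincreasing. The arcs are therefore nested, and cells are removed only from the ends of $I$. We have $w=1$ below $I$ and $w=0$ above it. Also $\int_0^1w\,d\lambda=m$ for all $\tau$, because $\int_IG_I'=0$. It follows that $m\in I(\tau)$. If all cells are removed, we put $I(\tau)=\{m\}$. There are at most $N$ removal times.

Define
\[
\Phi(\lambda,\tau)=\int_\lambda^1w(\lambda',\tau)\,d\lambda'-(m-\lambda)^+ .
\]
Since $0\le w\le1$ and $\int_0^1w=m$, we have $\Phi\ge0$. Integrating the equation for $w$ gives
\begin{equation}\label{identity}
\begin{aligned}
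\Phi(\lambda,\tau)={}&\min\{\lambda(1-m),\,m(1-\lambda)\}\\
&-\int_0^\tau G_{I(s)}(\lambda)\,ds .
\end{aligned}
\end{equation}

Let $z(x,\tau)$ be the measure of the set of levels whose arc contains $x$. This is a $1$-periodic step function of $x$. Every corner of an earlier envelope that lies in $I(\tau)^\circ$ is a corner of the current one. Hence, between removal times, the upward jumps of $z$ correspond exactly to the maximal linear pieces of $\phi^{I(\tau)}$, and the downward jumps to those of $\phi_{I(\tau)}$. In particular:
\begin{itemize}
\item each jump moves with velocity equal to minus the slope of the chord of $\phi$ between its two values;
\item this chord lies above $\phi$ at an upward jump and below $\phi$ at a downward jump.
\end{itemize}
The first property gives $\partial_\tau z=\partial_x\phi(z)$ in distributions. So there is a Lipschitz function $W$ with $\partial_xW=z$, $\partial_\tau W=\phi(z)$ and $W(x+1,\tau)=W(x,\tau)+m$. The set $\{z>m\}$ is an arc, possibly empty, and across it $W-mx$ increases by $\int_0^1(z-m)^+dx=\Phi(m,\tau)$. Therefore
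\begin{equation}\label{osc}
\Phi(m,\tau)\le\operatorname{osc}_x\big(W(x,\tau)-mx\big),
\end{equation}
where osc denotes the maximum minus the minimum.

\medskip\noindent
3) \emph{Comparison with the robots.}
Suppose that $m=m_n\in(0,1)$. Put $V(y,t)=nW(y/n,t/n)$ and start the robots at $X_i(0)=V(i,0)$. Their gaps lie in $\mathcal W$ and sum to $2\pi$. For $\rho>0$ let
\[
\Psi(t)=\max_{i\in\mathbb Z,\,y\in\mathbb R}
\Big[X_i(t)-V(y,t)-\frac{(i-y)^2}{2\rho}\Big].
\]
By periodicity the maximum is attained. The function $\Psi$ is Lipschitz, and $\Psi(0)\le\rho/2$.

Take $t>0$ such that $\Psi$ is differentiable at $t$ and $t/n$ is not a removal time. Let $(i,y)$ be a maximiser and $p=(i-y)/\rho$. Comparing $i$ with $i+1$ gives $z_i\le p+1/(2\rho)$. Maximality in $y$ gives $z_{\rm l}\le p\le z_{\rm r}$, where $z_{\rm l}$ and $z_{\rm r}$ are the left and right slopes of $V$ at $y$. In particular $p\in[0,1]$.

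If $z_{\rm l}<z_{\rm r}$, let $y$ move with this upward jump, whose chord has slope $\sigma$. Then
\[
\frac d{dt}\Big[V(y,t)+\frac{(i-y)^2}{2\rho}\Big]
=\phi(z_{\rm l})+\sigma(p-z_{\rm l})\ge\phi(p).
\]
If $z_{\rm l}=z_{\rm r}$, keep $y$ fixed, and the derivative is $\phi(p)$. Along this path the bracket in the definition of $\Psi$ is at most $\Psi$, with equality at $t$, so the two have the same derivative there. By \eqref{almost}, $\dot\Psi\le1/(2\rho)+21\eta$.

Integrate up to a given time $t$ and take $\rho=\sqrt t$. This bounds $X_i(t)-V(i,t)$ by $\sqrt t+21\eta t$. The same argument applies to $V(y,t)-X_i(t)$, with $p=(y-i)/\rho$, downward jumps and the second line of \eqref{almost}. Thus
\begin{equation}\label{compare}
|X_i(t)-V(i,t)|\le\sqrt t+21\eta t .
\end{equation}

Put $\tau_n=T_f(n,\eta)/n$. At time $n\tau_n$ we have $|z_i-m|\le4\eta$, so the oscillation of $X_i-mi$ is at most $4\eta n$. Using \eqref{osc}, \eqref{compare} and $1/n\le\eta$, we obtain
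\begin{equation}\label{small}
\begin{aligned}
\Phi(m,\tau_n)&\le4\eta+2\sqrt{\eta\tau_n}+42\eta\tau_n+2/n\\
&\le50\sqrt\eta\,(1+\tau_n).
\end{aligned}
\end{equation}

\medskip\noindent
4) \emph{Ladders force slow spacing.}
A \emph{$\kappa$-ladder of height $q$} is a sequence of nondegenerate closed intervals $J_1\supset\dots\supset J_{q+1}$ in $[0,1]$ such that, for each $j\le q$, the interval $J_{j+1}$ lies in the middle half of $J_j$, $|J_{j+1}|\le|J_j|/32$, and
\[
\gamma(J_j)\le\kappa,\qquad \sum_{k=j+1}^q\mu_{J_j}(J_k^\circ)\le\kappa .
\]
Fix such a ladder and $m\in J_{q+1}$. For $k\le q$ write $J_k=[a_k,b_k]$ and define the linear functional
\[
H_k(h)=\frac{h(m)-(\text{chord of $h$ over }J_k)(m)}{|J_k|}.
\]
We claim that every closed interval $I=[a,b]\subset[0,1]$ containing $m$ satisfies
\begin{equation}\label{key}
\sum_{k=1}^qH_k(G_I)\le7\kappa .
\end{equation}
The point is that the right side does not grow with $q$. We may assume $a<b$, and we split the indices into three consecutive groups, each possibly empty.

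First take the indices with $I\subset J_k$, and let $j$ be the last. The chords vanish and $G_I(m)\le G_{J_j}(m)\le\kappa|J_j|$. These terms sum to at most $\kappa\sum_{k\le j}|J_j|/|J_k|\le2\kappa$.

Next take the other indices with $J_k\subset I$, and let $j$ be the first. By \eqref{mono}, $H_j(G_I)\le\kappa$. For $k>j$, concavity and \eqref{mono} give
\[
H_k(G_I)\le\mu_I(J_k^\circ)\le\mu_{J_j}(J_k^\circ).
\]
These terms also sum to at most $2\kappa$.

For the remaining indices, neither of $I$ and $J_k$ contains the other. The $J_k$ are nested, so by symmetry we may assume $a_k<a\le m<b_k<b$ for all of them. Applying \eqref{mono} to $[a,b_k]\subset J_k$ gives
\begin{equation}\label{side}
G_I(m)\le\frac{m-a}{b_k-a}\,G_I(b_k)+\kappa|J_k| .
\end{equation}
The chord of $G_I$ over $J_k$ has the value $\frac{m-a_k}{b_k-a_k}G_I(b_k)$ at $m$. This is at least the first term on the right of \eqref{side}, so $H_k(G_I)\le\kappa$. We use this bound for the last index of the group.

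If the group has other indices, let $j$ be the last but one. Both $a$ and $m$ lie in $J_{j+1}$, so
\[
\frac{m-a}{b_j-a}\le\frac{|J_j|/32}{|J_j|/4}=\frac18 .
\]
The chord over $J_j$ is at least $G_I(b_j)/4$ at $m$, and all other chords are nonnegative. By \eqref{side}, the terms of the group with $k\le j$ sum to at most
\[
\frac{2G_I(m)-G_I(b_j)/4}{|J_j|}\le2\kappa .
\]
This proves \eqref{key}.

Now suppose that $m=m_n$ and $|J_{q+1}|\ge\eta^{1/4}$. The function $\Phi(\cdot,0)$ has a single corner, at $m$, where its slope drops by one. Hence
\[
H_k(\Phi(\cdot,0))=\frac{(m-a_k)(b_k-m)}{|J_k|^2}\ge\frac3{16}.
\]
If $\tau_n\le\Lambda^2$, then \eqref{small} and $\Phi\ge0$ give
\[
H_k(\Phi(\cdot,\tau_n))\le50e^{-\Lambda/4}(1+\Lambda^2)\le\frac1{16}.
\]
Applying $\sum_kH_k$ to \eqref{identity} and using \eqref{key}, we get $7\kappa\tau_n\ge q/8$. In all cases, therefore,
\begin{equation}\label{slow}
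\tau_n\ge\min\Big\{\Lambda^2,\ \frac q{56\kappa}\Big\}.
\end{equation}

\medskip\noindent
5) \emph{A ladder for the worst team size.}
For any $q\ge1$ we construct an $(8/q)$-ladder of height $q$ with $|J_{q+1}|\ge3^{-200q}$. Let $s(Q)\in[-1,1]$ be the slope of the chord of $\phi$ over $Q$. Start with $Q=[0,1]$ and repeat the following two steps.

\emph{Climbing step.} If a closed interval $Q'\subset Q$ has $|Q'|\ge|Q|/3$ and $s(Q')\ge s(Q)+1/q$, replace $Q$ by $Q'$.

\emph{Flat step.} Otherwise, suppose that this is the $k$th flat step, and let $J_k$ be the middle third of $Q$. Any point of $J_k$ cuts $Q$ into two intervals of length at least $|Q|/3$, both with slope below $s(Q)+1/q$. Thus, on $J_k$, the function $\phi$ is within $|Q|/q=3|J_k|/q$ of its chord over $Q$. In particular $\gamma(J_k)\le6/q$. Cut the middle half of $J_k$ into $16$ equal intervals. Each has slope at least $s(Q)-192/q$. Replace $Q$ by one of them, called $Q_k$, whose interior has the least mass for the measure
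\[
\nu_k=\sum_{j\le k}2^{k-j}\mu_{J_j}.
\]

We stop after $q$ flat steps and put $J_{q+1}=Q_q$. The flat steps lower the slope by at most $192$ in total, so there are at most $194q$ climbing steps. Hence
\[
|J_{q+1}|\ge3^{-194q}\,96^{-q}\ge3^{-200q}.
\]
Let $\alpha_k=\nu_k(Q_k^\circ)$ and $\alpha_0=0$. By \eqref{mass},
\[
\alpha_k\le(2\alpha_{k-1}+48/q)/16,
\]
and so $\alpha_k\le4/q$. For $k>j$ we have $J_k\subset Q_{k-1}$, which gives $\mu_{J_j}(J_k^\circ)\le2^{j-k+1}\cdot4/q$. The sum over $k>j$ is at most $8/q$, so the intervals form the required ladder.

Take $q=\lfloor\Lambda/(800\log3)\rfloor$. Then $|J_{q+1}|\ge\eta^{1/4}\ge8/N$, so $J_{q+1}$ contains some $m_n$. For this $n$, \eqref{slow} gives $\tau_n\ge c\Lambda^2$. This is the first bound in \eqref{lb}.

\medskip\noindent
6) \emph{Ladders for many team sizes.}
Subdivide $[0,1]$ repeatedly into $32$ equal cells. Let $Q_k$ now be the cell of generation $k$ that contains a uniform random point. The slopes $s(Q_k)$ form a martingale bounded by one. If $\delta(Q)$ is the largest value of $|s(Q')-s(Q)|$ over the children $Q'$ of $Q$, orthogonality of the increments gives
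\[
\sum_Q|Q|\,\delta(Q)^2\le32,
\]
where the sum is over the cells of all generations.

On a cell $R$, the chord of $\phi$ and its interpolant on the children differ by at most $|R|\delta(R)$. Summing over generations,
\[
\gamma(Q)\le2\sum_{\ell\ge0}32^{-\ell}\max_R\delta(R),
\]
where $R$ ranges over the cells $\ell$ generations below $Q$. By the Cauchy--Schwarz inequality,
\[
|Q|\gamma(Q)^2\le4B\sum_{\ell\ge0}32^{-\ell/2}\sum_R|R|\,\delta(R)^2,
\]
with $B=\sum_{\ell\ge0}32^{-\ell/2}$. Hence $\sum_Q|Q|\gamma(Q)^2\le128B^2\le14^2$, and for any $K\ge1$,
\[
\mathbb E\sum_{j<K}\gamma(Q_j)\le14\sqrt K .
\]

Call $j<K$ \emph{central} if $Q_{j+1}$ lies in the middle half of $Q_j$. These events are independent and have probability $1/2$. Put $Y_j=\sum_{k=j+1}^K\mu_{Q_j}(Q_k^\circ)$ if $j$ is central, and $Y_j=0$ otherwise. By \eqref{mass},
\[
\mathbb E[Y_j\mid Q_j]\le8\gamma(Q_j)\sum_{\ell\ge1}32^{-\ell}\le\gamma(Q_j).
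\]
With probability at least $3/4$, Markov's inequality gives $\sum_{j<K}(\gamma(Q_j)+Y_j)\le112\sqrt K$. With probability at least $1/2$, there are at least $K/2$ central indices. When both events occur, at least $K/4$ central indices satisfy
\[
\gamma(Q_j)+Y_j\le448/\sqrt K .
\]
Their cells, followed by $Q_K$, form a $(448/\sqrt K)$-ladder of height at least $K/4$.

So at least a quarter of the cells of generation $K$ end such a ladder. Take $K=\lfloor\Lambda/(4\log32)\rfloor$, so that these cells have length at least $\eta^{1/4}$. Together they contain $m_n$ for at least $N/32$ values of $n\in[N,2N]$. For each of them \eqref{slow} gives $\tau_n\ge c\Lambda^{3/2}$. This is the second bound in \eqref{lb}.
\end{proof}

\begin{remark}\label{range}
The bound survives a much larger sensing range for monotone laws. Let
\[
\dot\theta_i=F\big((\theta_{i+j}-\theta_i)_{0<|j|\le R}\big),
\]
where $F:\mathbb R^{2R}\to\mathbb R$ is nondecreasing and $L_j$-Lipschitz in argument $j$, and $\sum_j|j|L_j\le L$. Then \eqref{lb} holds with $\Lambda=\log\min\{N/R,1/\eta\}$, provided that this exceeds an absolute constant.

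To see this, take $L=1$, $\eta=e^{-\Lambda}\ge R/N$ and $f(\beta)=F((j\beta)_j)$, and define $\phi$ as before. A maximiser in Part 3 satisfies $X_{i+j}-X_i\le jp+j^2/(2\rho)$ for every $j$. Hence $\dot X_i\le\phi(p)+R/(2\rho)+\eta$, and the reverse estimate is symmetric. These estimates replace \eqref{almost}. The right side of \eqref{compare} becomes $\sqrt{Rt}+\eta t$, so \eqref{small} and Parts 4--6 are unchanged.
\end{remark}

We now construct a law that attains \eqref{lb}. A corner of $f$ makes gaps on its two sides travel around the ring at different speeds, so that they meet and cancel. We arrange the corners so that the team performs a binary search for its own size.

Fix $\eta\in[0,1/4]$. For $j\ge0$ let
\[
K_j=\min\{j,\lceil\log_2(2/\eta)\rceil\},
\]
with $K_j=j$ when $\eta=0$. We define a binary tree of intervals of gaps. Each internal node $J$ has a split point $\lambda_J$ and a tent $t_J\ge0$, which vanishes outside $J^\circ$ and is affine on each child of $J$.

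The root is $A_0$, where $A_j=[0,2\pi2^{-j}]$. The interval $A_j$ splits at its midpoint into $A_{j+1}$ and $B_j=[2\pi2^{-j-1},2\pi2^{-j}]$. Its tent is $\frac18\dist(\beta,\partial A_j)$ on $A_j$.

On $B_j$ we use the variable $x=2\pi/\beta\in[2^j,2^{j+1}]$ and write $K=K_j$. We bisect the range of $x$ exactly $K$ times. Let $d_1,d_2,\dots$ be the binary digits of $2^{-j}x-1$, using terminating expansions where possible, and put
\[
S_k=\sum_{\ell<k}(-1)^\ell(1-2d_{\ell+1}),\qquad M_k=\max_{\ell\le k}|S_\ell| .
\]
For $K\ge1$ define the decreasing function
\[
g(h)=\frac1{64}\Big(\frac1K+\frac{\sqrt K}{(\sqrt K+h)^2}\Big),\qquad h\ge0 .
\]
A node $J$ at level $k<K$ below $B_j$ corresponds to a dyadic interval $[p,q]$ of length $2^{j-k}$, and $M_k$ is constant on $[p,q)$. Its split point is $4\pi/(p+q)$, and its tent is
\[
t_J(\beta)=g(M_k)\,2^{-j}\big(\min\{q\beta-2\pi,\ 2\pi-p\beta\}\big)^+ .
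\]
On $J$ this equals $g(M_k)2^{-j}\beta\dist(x,\{p,q\})$. The nodes at level $K$ are leaves and have tent zero. The law is
\begin{equation}\label{law}
f_\eta(\beta)=\beta+\sum_J(-1)^{\dep J}\,t_J(\beta).
\end{equation}
At each $\beta$ the sum has finitely many nonzero terms. The law depends on neither $n$ nor $N$.

\begin{theorem}\label{upper}
For every $\eta\in[0,1/4]$, the law $f_\eta$ is admissible, has all its slopes in $[1/2,3/2]$, and gives $\beta_i\to2\pi/n$ for every $n\ge2$. If $N\ge2$ and $e^{-\sqrt N}\le\eta\le1/4$, then
\begin{equation}\label{ub}
\Tmax_{f_\eta}(N,\eta)\le CN\Lambda^2,\quad
\Tav_{f_\eta}(N,\eta)\le CN\Lambda^{3/2}.
\end{equation}
For the same $N$ and $\eta$, the single law $f_0$ satisfies \eqref{ub} with $\log N$ in place of $\Lambda$.
\end{theorem}

\begin{proof}
Let $f$ be either law. There are four parts. Part 1 bounds the slopes of $f$, and Part 2 shows that each split point is a corner across its whole node. Part 3 measures the cancellation at one corner. Part 4 follows the search down the tree.

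\medskip\noindent
1) \emph{Slopes.}
On $B_j$ the tents of the intervals $A_i$ contribute slope $-1/8$ if $j$ is even and $1/4$ if $j$ is odd. If $K=K_j\ge1$, the other tents contribute $\pm2^{-j}\beta\,U(2\pi/\beta)$, where
\[
U(x)=\sum_{k<K}(-1)^kg(M_k)\dist(x,2^{j-k}\mathbb Z).
\]
The terms alternate in sign and do not increase in size, so $0\le U\le g(0)2^{j-1}\le2^j/64$. Away from the corners, summation by parts gives
\begin{align*}
U'&=\sum_{k<K}g(M_k)(S_{k+1}-S_k)\\
&=g(M_K)S_K+\sum_{k=1}^K\big(g(M_{k-1})-g(M_k)\big)S_k .
\end{align*}
Whenever $M_k$ increases, it does so by one and $|S_k|=M_k$. Hence
\begin{align*}
|U'|&\le M_Kg(M_K)+\sum_{h=1}^{M_K}h\big(g(h-1)-g(h)\big)\\
&=\sum_{h<M_K}g(h)\le\frac3{64}.
\end{align*}
The slope contributed by these tents is $\pm2^{-j}(U-xU')$, which is at most $7/64$ in absolute value. Since $f$ is continuous and $f(0)=0$, it is admissible with slopes in $[1/2,3/2]$.

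The function $\sum_i\int_{\bb}^{\beta_i}(f(s)-f(\bb))\,ds$ has time derivative $-\frac12\sum_i(f(\beta_{i+1})-f(\beta_i))^2$. As $f$ is strictly increasing, LaSalle's principle gives $\beta_i\to\bb$.

Below we also use solutions of the gap equation whose sum is not $2\pi$. Since $f$ is increasing, every box $J^n$ with $J\subset[0,2\pi]$ is invariant. The difference $v$ of two solutions satisfies
\begin{equation}\label{lin}
\dot v_i=a_{i+1}v_{i+1}-a_iv_i,
\end{equation}
where $a_i(t)\in[1/2,3/2]$ is a chord slope of $f$. So the flow preserves componentwise order and does not increase $\ell_1$ distances. In particular
\[
e_J(t)=\sum_i\dist(\beta_i(t),J)
\]
is nonincreasing.

\medskip\noindent
2) \emph{Corners.}
We say that $f$ has a \emph{$\kappa$-corner} at $\lambda$ across $J$ if the slopes $(f(\beta)-f(\lambda))/(\beta-\lambda)$, for $\beta\in J$ on one side of $\lambda$, all exceed those on the other side by at least $\kappa$.

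The tent of a child never exceeds that of its parent. Between two intervals $A_j$ this is clear. Below $B_j$ it holds because $g(M_k)$ is nonincreasing in $k$. Finally $g\le1/32$ gives $t_{B_j}\le\frac14t_{A_j}$. Therefore the alternating sum
\[
R_J=\sum_{J'\subset J}(-1)^{\dep J'-\dep J}\,t_{J'}
\]
satisfies $0\le R_J\le t_J$. On an internal node $J$ with children $J_1,J_2$,
\[
f=\text{affine function}\pm(t_J-R_{J_1}-R_{J_2}).
\]
The two subtracted terms are nonnegative and vanish at $\lambda_J$. They can only increase the separation between the chord slopes on the two sides of $\lambda_J$. Thus $f$ has a $\kappa_J$-corner at $\lambda_J$ across $J$, where we may take $\kappa_J=1/4$ for $J=A_j$ and $\kappa_J=g(M_k)$ for the other internal nodes.

We need one more corner. Let $i\ge2$ be even and $\lambda=2\pi2^{-i}$. The tents of $A_0,\dots,A_{i-1}$ cancel in pairs on $A_i$, so $f(\lambda)=\lambda$. We have $f(\beta)-\beta=R_{A_0}(\beta)\ge0$ everywhere. On $[\lambda/2,\lambda]$,
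\[
f(\beta)-\beta=t_{A_i}(\beta)-R_{B_i}(\beta)\ge\tfrac3{32}(\lambda-\beta).
\]
So $f$ has a $\frac1{16}$-corner at $\lambda$ across $[\lambda/2,2\pi]$.

\medskip\noindent
3) \emph{Cancellation at a corner.}
Suppose that $f$ has a $\kappa$-corner at $\lambda$ across $J$, and consider a solution in $J^n$. Put $v_i=\beta_i-\lambda$ and $P^\pm=\sum_iv_i^\pm$. By \eqref{lin}, for almost every $t$,
\[
\tfrac d{dt}v_i^\pm\le a_{i+1}v_{i+1}^\pm-a_iv_i^\pm .
\]
These inequalities are symmetric in the two signs. We may therefore assume that $a_i\ge\sigma+\kappa$ when $v_i>0$ and $a_i\le\sigma$ when $v_i<0$, for some $\sigma\in[\frac12,\frac32-\kappa]$.

For $i\ne k$ let $d(i,k)\in\{1,\dots,n-1\}$ be the residue of $i-k$ modulo $n$. Put $\omega=\sqrt{1+\kappa/\sigma}\le e^\kappa$ and
\[
\Gamma=\sum_{i\ne k}\omega^{d(i,k)}v_i^+v_k^- .
\]
Since $v_i^+v_i^-=0$, no term enters this sum from the diagonal. Dropping the terms that leave it, we find
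\begin{align*}
\dot\Gamma&\le\sum_{i\ne k}\omega^{d(i,k)}v_i^+v_k^-
\big[a_i(\omega^{-1}-1)+a_k(\omega-1)\big]\\
&\le-\big(\sqrt{\sigma+\kappa}-\sqrt\sigma\big)^2\,\Gamma\le-\kappa^2\Gamma/6 .
\end{align*}
It follows that
\[
P^+(t)P^-(t)\le\Gamma(t)\le(2\pi n)^2\exp(\kappa n-\kappa^2t/6).
\]
All corners used for a team of size $n$ will have $\kappa\ge1/(64\log_2n)$, and hence $\kappa n\ge c\sqrt n$. So there is an absolute constant $C_0$ such that
\begin{equation}\label{cancel}
\min\{P^+,P^-\}\le\varepsilon:=\frac{e^{-\sqrt n}}{16n^2}
\quad\text{for }t\ge\frac{C_0n}{\kappa}.
\end{equation}

Now consider the actual gaps and an internal node $J$ containing $\bb$. Let $J'$ be the child that contains $\bb$, or $J'=\{\bb\}$ if $\bb=\lambda_J$. We claim that
\begin{equation}\label{step}
e_{J'}(t+C_0n/\kappa_J)\le2e_J(t)+2\varepsilon .
\end{equation}
Project the gaps at time $t$ onto $J$ and let the projection evolve. It stays within $\ell_1$ distance $e_J(t)$ of the actual gaps, and its sum is within $e_J(t)$ of $n\bb$. If $\bb\le\lambda_J$, it therefore satisfies $P^+\le P^-+e_J(t)$, and \eqref{cancel} gives $P^+\le\varepsilon+e_J(t)$. The case $\bb\ge\lambda_J$ is symmetric. If $\bb=\lambda_J$, then $|P^+-P^-|\le e_J(t)$ and $P^++P^-\le2\varepsilon+e_J(t)$. Adding the distance to the actual gaps proves \eqref{step} in each case.

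\medskip\noindent
4) \emph{The search.}
Let $2^j\le n<2^{j+1}$ and $K=K_j$. If $j\le3$, put $i=0$, so that $e_{A_i}=0$ from the start.

Otherwise let $i$ be the even number in $\{j-3,j-2\}$ and put $\lambda=2\pi2^{-i}\ge4\bb$. Raise every initial gap that is below $\lambda/2$ to $\lambda/2$. The resulting solution dominates the actual one, lies in $[\lambda/2,2\pi]^n$, and has mean at most $3\lambda/4$. It therefore has $P^+\le P^-$. By \eqref{cancel} and the last corner of Part 2, $e_{A_i}\le\varepsilon$ at time $16C_0n$.

Starting from $A_i$, apply \eqref{step} until $\bb$ is a split point or a leaf is reached. There are at most four steps at the intervals $A_i,\dots,A_j$ and at most $K\le j$ further steps. The quantity $e+2\varepsilon$ at most doubles in each step. Since $\eta\ge e^{-\sqrt n}$ for $n\ge N$, the final set $J^*$ satisfies
\[
e_{J^*}\le2^{j+4}\cdot3\varepsilon\le48n\varepsilon\le\eta\bb/2
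\]
from then on.

If $K=j$, a leaf has no integer value of $x$ in its interior, so the search ends at $J^*=\{\bb\}$. If $K<j$, every point of $J^*$ is within $2^{-K}\bb\le\eta\bb/2$ of $\bb$. In both cases the tolerance is met, and
\[
T_f(n,\eta)\le Cn\Big(1+\sum_{k<K}\frac1{g(M_k)}\Big),
\]
with $M_k$ evaluated at $x=n$.

The bound $1/g\le64K$ gives $T_f(n,\eta)\le CnK^2$. If $n$ is uniform among the integers in $[2^j,2^{j+1})$, then $S_0,\dots,S_K$ is a simple random walk, and Doob's inequality gives $\mathbb EM_K^2\le4K$. Hence
\[
\mathbb E\frac1{g(M_k)}\le\frac{64}{\sqrt K}\,\mathbb E(\sqrt K+M_K)^2\le576\sqrt K .
\]
The mean spacing time over this range is thus at most $C2^jK^{3/2}$. The interval $[N,2N]$ meets two such ranges, each with $2^j\le2N$. In both, $K\le C\Lambda$ for $f_\eta$ and $K\le C\log N$ for $f_0$. This proves the theorem.
\end{proof}

\begin{remark}
Scaling $f_\eta$ by $2L/3$ gives gain $L$. For $e^{-\sqrt N}\le\eta\le1/4$, the answers to Problem 1 are therefore $\Theta(N\Lambda^2/L)$ and $\Theta(N\Lambda^{3/2}/L)$. One lap at equilibrium under $f_\eta$ takes between $2n/3$ and $2n$ time units. A fixed tolerance is thus reached in $O(\log^2(1/\eta))$ laps, however large the team is.
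\end{remark}

\section{EXAMPLES}\label{s:ex}

First take the law $f(\beta)=\beta$ of \cite{source}, with $n\ge3$ and $\beta_i(0)=\bb(1+\cos(2\pi i/n))$. The root mean square of $\beta_i/\bb-1$ equals $e^{-(1-\cos(2\pi/n))t}/\sqrt2$. Therefore
\[
T_f(n,\eta)\ge\frac{n^2}{2\pi^2}\log\frac1{\sqrt2\,\eta}.
\]
Even for $\eta=1/4$, this is a number of laps proportional to $n$.

Next take $f_0$ and $n=22$. The first stage brings all gaps below $2\pi/4$, up to a small error. The team then compares its mean gap with $2\pi/x$ for
\[
x=8,\ 16,\ 32,\ 24,\ 20,\ 22,
\]
and the last comparison is a tie, which makes the gaps equal within the tolerance. No robot records these comparisons. Their outcomes are stored in the range of the gaps. We have not optimised the constants, and we claim no advantage over the linear law for a team as small as this one.

\section{CONCLUSIONS}\label{s:concl}

Among identical, memoryless, order-preserving Lipschitz laws of the gap with bounded gain, the best spacing time is $\Theta(N\Lambda^2)$ for the worst team size in $[N,2N]$ and $\Theta(N\Lambda^{3/2})$ on average, whenever $e^{-\sqrt N}\le\eta\le1/4$. The lower bounds hold for all $0<\eta\le1/4$. They also extend to monotone laws that see many neighbours, in the form given in Remark \ref{range}.

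The optimal time remains open for tolerances below $e^{-\sqrt N}$, for controllers with memory, and under sampling or measurement noise. Our results concern the ring and do not settle the question of \cite{OT} about nonsmooth averaging on a line.

\end{document}
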